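\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{defin}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gacc}{\gamma_{\mathrm{acc}}}
\newcommand{\Nacc}{N_{\mathrm{acc}}}
\DeclareMathOperator{\Cond}{Cond}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Acceleration by Few Stepsizes:\\ Gaps, Combs, and the Price of Discretizing the Arcsine Schedule}
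\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Altschuler and Parrilo showed that random stepsizes give Gradient Descent the optimal asymptotic rate on separable convex functions with condition number $\kappa$, namely about $\sqrt{\kappa}/2$ iterations per factor $e$ of accuracy. Their Arcsine distribution uses a continuum of stepsizes. We determine how far this set can be thinned, for the same function class and notion of rate. A closed unbounded set of stepsizes starting at the inverse smoothness constant achieves $O(\sqrt{\kappa})$ if and only if its gaps, on a logarithmic scale, are square-summable. For example, integer stepsizes fully accelerate, while floating-point stepsizes of any fixed precision lose a power of $\kappa$. Full acceleration is possible with $k$ distinct stepsizes if and only if $k=\Omega(\log^2\kappa)$. When $\kappa\to\infty$ and $k/\log\kappa\to\infty$, the best $k$ stepsizes are slower than the Arcsine schedule by the factor
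\[
\exp\Big(\Big(\frac{\log 2}{2\pi^2}+o(1)\Big)\frac{\log^2\kappa}{k}+o(1)\Big).
\]
The lower bounds hold already for quadratics. For a finite set of stepsizes, they hold even if the algorithm chooses from the set adaptively. The upper bounds use i.i.d.\ stepsizes.
\end{abstract}

\section{Introduction}\label{sec:intro}

The only design choice in Gradient Descent (GD),
\begin{align}
x_{t+1}=x_t-\alpha_t\nabla f(x_t),\qquad t=0,1,2,\dots,
\end{align}
is the sequence of stepsizes $\alpha_t$. Throughout, $f:\R^d\to\R$ is $1$-smooth and $1/\kappa$-strongly convex with $\kappa\geq2$, and $x^*$ is its minimizer. With a single repeated stepsize, GD needs about $\kappa/2$ iterations to shrink $\|x_t-x^*\|$ by a factor of $e$ in the worst case. With a free choice of stepsizes it can be much faster. This paper is about the range between these two extremes:
\begin{align}
\text{How many different stepsizes does acceleration require, and which ones?}
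\end{align}

\paragraph*{Unrestricted stepsizes.} For quadratics, the Chebyshev stepsizes of Young~\cite{young} achieve the optimal asymptotic contraction factor $e^{-\gacc}$, where
\begin{align}
\gacc:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \Nacc:=\frac{1}{\gacc}\sim\frac{\sqrt\kappa}{2}.
\end{align}
So do i.i.d.\ stepsizes whose inverses have the Arcsine distribution on $[1/\kappa,1]$~\cite{pronzato,kalousek}. Altschuler and Parrilo~\cite{AP,thesis} extended the latter result to all \emph{separable} functions, meaning sums of univariate functions of the coordinates in some orthonormal basis. No other stepsize distribution attains this rate.

\paragraph*{Restricted stepsizes?} Uniqueness implies that every discrete distribution loses something, but it does not say how much. The answer is not clear from existing schedules. A Chebyshev cycle needs order $\sqrt\kappa$ distinct values to accelerate fully. The silver schedule~\cite{silver} gets by with $O(\log\kappa)$ values, but takes about $\kappa^{0.786}$ iterations. Moreover, the Arcsine rate rests on a cancellation: a typical step changes the logarithm of the error by order $1$, while the mean change is only of order $\kappa^{-1/2}$. A discretization has to preserve this cancellation at all curvatures simultaneously.

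\subsection{Contribution}\label{ssec:cont}

Our main result expresses the loss from restricting the stepsizes in terms of the gaps in the allowed set. We use the same notion of rate as~\cite{AP}. Below, $L:=\log\kappa$, and $c,C$ denote positive absolute constants that may change from line to line.

\begin{defin}[Menus and their complexity]\label{def:menu}
For a compactly supported distribution $\mu$ on $\R$, let $\gamma(\mu)$ be the largest $\gamma$ such that GD with i.i.d.\ stepsizes from $\mu$ satisfies
\[
\limsup_{n\to\infty}\Big(\frac{\|x_n-x^*\|}{\|x_0-x^*\|}\Big)^{1/n}\leq e^{-\gamma}\quad\text{almost surely}
\]
for every separable, $1$-smooth, $1/\kappa$-strongly convex $f$ and every $x_0\neq x^*$. A \emph{menu} is a nonempty closed set $S\subset\R$. Let $\gamma(S)$ be the supremum of $\gamma(\mu)$ over $\mu$ supported in $S$. The \emph{complexity} of $S$ is $N(S):=1/\gamma(S)$, or $\infty$ if $\gamma(S)\leq0$. Finally, $N_k:=\inf_{|S|\leq k}N(S)$.
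\end{defin}

Thus $N(S)$ is the asymptotic number of iterations per factor $e$ of accuracy, and $N(\R)=\Nacc$. The \emph{gaps} of $S$ are the connected components $(u,v)$ of $(1,\kappa)\setminus S$. The \emph{size} of a gap is $s:=\log(v/u)$, and we write
\[
G(S):=\sum_{\text{gaps}}\min\{s^2,s\}.
\]

\begin{theorem}[The gaps determine the complexity]\label{thm:gaps}
Every menu $S$ satisfies
\[
N(S)\geq c\sqrt\kappa\,e^{c\,G(S)}.
\]
If $S$ contains $1$ and $\kappa$, then also $N(S)\leq C\sqrt\kappa\,e^{G(S)}$.
\end{theorem}

\begin{cor}[Which menus fully accelerate]\label{cor:main}\leavevmode
\begin{itemize}
\item[(a)] Let $S\subset[1,\infty)$ be closed and unbounded with $1\in S$, and let $(u_j,v_j)$ be the components of $[1,\infty)\setminus S$. Then $N(S)=O(\sqrt\kappa)$ as $\kappa\to\infty$ if and only if $\sum_j\log^2(v_j/u_j)<\infty$.
\item[(b)] For all $k\geq2$,
\[
c\sqrt\kappa\,\exp\Big(\frac{cL^2}{k+L}\Big)\leq N_k\leq C\sqrt\kappa\,\exp\Big(\frac{CL^2}{k+L}\Big).
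\]
In particular, $N_k=O(\sqrt\kappa)$ if and only if $k=\Omega(\log^2\kappa)$.
\item[(c)] For each integer $b\geq0$, the floating-point menu $S_b:=\{2^j(1+i2^{-b}): i,j\in\Z,\ j\geq0,\ 0\leq i<2^b\}$ satisfies $c\,\kappa^{1/2+c2^{-b}}\leq N(S_b)\leq C\kappa^{1/2+2^{-b}}$.
\end{itemize}
\end{cor}

For example, by (a) the positive integers fully accelerate. For $\theta>0$, the much sparser menu $\{\exp(j^\theta):j=0,1,\dots\}$ does so exactly when $\theta<1/2$.

The next two theorems give the sharp constants on both sides of $k\asymp\log\kappa$. See Table~\ref{tab} for a summary.

\begin{theorem}[Many stepsizes]\label{thm:sharp}
Let $c_*:=\frac{\log2}{2\pi^2}$. If $\kappa\to\infty$ and $k/\log\kappa\to\infty$, then
\[
\log\frac{N_k}{\Nacc}=\big(c_*+o(1)\big)\frac{\log^2\kappa}{k}+o(1).
\]
In particular, if $k\sim\theta\log^2\kappa$ for a constant $\theta>0$, then $N_k/\Nacc\to e^{c_*/\theta}$.
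\end{theorem}

\begin{theorem}[Few stepsizes]\label{thm:few}
Let $\Lambda\approx4.591$ be the solution of $\log(\Lambda-1)=\Lambda/(\Lambda-1)$. For all $k\geq1$ and $\kappa\geq2$,
\[
N_k\geq\frac{\kappa-1}{2\Lambda^{k-1}}.
\]
For each fixed $k$, the ratio of the two sides tends to $1$ as $\kappa\to\infty$.
\end{theorem}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Distinct stepsizes} & \textbf{Optimal complexity} & \textbf{Reference}\\ \hline
$1$ & $\sim\kappa/2$ & folklore\\
fixed $k$ & $\sim\kappa/(2\Lambda^{k-1})$ & Theorem~\ref{thm:few}\\
$k\asymp\log\kappa$ & $\kappa^{1/2+\Theta(1)}$ & Corollary~\ref{cor:main}\\
$k\gg\log\kappa$ & $\sim\frac12\sqrt\kappa\,\exp\big((c_*+o(1))\log^2\kappa/k\big)$ & Theorem~\ref{thm:sharp}\\
unrestricted & $\sim\frac12\sqrt\kappa$ & \cite{AP}\\ \hline
\end{tabular}
\caption{\footnotesize Iterations per factor $e$ of accuracy on separable functions, in the sense of Definition~\ref{def:menu}, as $\kappa\to\infty$. The entries are the same for quadratics.}
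\label{tab}
\end{table}

\subsection{Discussion}

\paragraph*{Scope.} The lower bounds are not specific to i.i.d.\ stepsizes. They apply to every sequence from the menu, at every horizon. For a menu of $k$ values, a single quadratic in dimension at most $k+1$ is hard for all sequences at once, so choosing from the menu adaptively does not help (Lemma~\ref{lem:reduce}). Negative stepsizes are allowed. The upper bounds have the same limitations as the main theorem of~\cite{AP}: they assume separability, and they describe the limit $n\to\infty$ for a fixed function.

\paragraph*{Other lower bounds for stepsize schedules.} Liu and Ye~\cite{liuye} and Jeong and Hong~\cite{jeonghong} recently showed that the silver exponent is optimal for deterministic schedules on the class of all smooth strongly convex functions. Grimmer, Shu, and Wang~\cite{gsw} beat the silver exponent in expectation on smooth convex functions by randomizing. Those lower bounds come from non-quadratic functions. The obstruction here is present for quadratics and survives randomization. The schedules in~\cite{silver,gsw} use boundedly many values per scale, and Corollary~\ref{cor:main}(b) shows that any design with this feature loses a power of $\kappa$ against $\sqrt\kappa$. For general $k$-element menus on quadratics, we know of no earlier lower bound of larger order than $\sqrt\kappa$.

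\paragraph*{Other schedules with few values.} A few stepsizes are very effective when the spectrum is clustered~\cite{oymak,kelner}. Here the curvature may lie anywhere in $[1/\kappa,1]$. The closest constructions come from stiff differential equations: the dyadic steps of Eriksson, Johnson, and Logg~\cite{ejl} and the telescopic projective methods of Gear and Kevrekidis~\cite{gear}. The nested construction that attains Theorem~\ref{thm:few} is essentially the latter. Our contribution in that theorem is the matching lower bound.

\paragraph*{Potential theory.} The link between Green's functions and polynomial iterations is classical~\cite{dtt}. The martingale argument that carries it to separable functions is from~\cite{AP}. Our proofs also draw on geometric function theory, in particular comb maps~\cite{comb}. Square-summable gaps appear there in criteria for angular derivatives~\cite{rw} and in Beurling--Malliavin theory~\cite{bm}. The model for the lower bound in Theorem~\ref{thm:sharp} is Dubinin's theorem that equally spaced radial slits are extremal for harmonic measure~\cite{dubinin}. Our slits lack the symmetry that his theorem requires, so we use an explicit test function. A useful physical analogy is the Faraday cage, which shields imperfectly because its wires are discrete~\cite{faraday}.

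\subsection{Organization}

\S\ref{sec:hi} translates the problem into electrostatics and explains the main ideas. \S\ref{sec:main} proves Theorem~\ref{thm:gaps} and Corollary~\ref{cor:main}. \S\ref{sec:sharp} proves Theorem~\ref{thm:sharp}, and \S\ref{sec:few} proves Theorem~\ref{thm:few}. \S\ref{sec:future} lists open questions. Three lemmas are proved in Appendix~\ref{app}.

\section{Conceptual overview: stepsizes and conductance}\label{sec:hi}

\subsection{From stepsizes to potentials}

Let $E:=[1/\kappa,1]$ be the set of possible curvatures. The \emph{potential} of a stepsize distribution $\mu$ is
\[
U_\mu(z):=\int\log|1-\alpha z|\,d\mu(\alpha),\qquad z\in\C.
\]
For the Arcsine schedule, $U_\mu$ is constant on $E$. This is the equalization property of~\cite{AP}. For other distributions, the rate is set by the maximum of the potential.

\begin{lemma}[Reduction to potentials]\label{lem:reduce}\leavevmode
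\begin{itemize}
\item[(i)] For every compactly supported $\mu$, we have $\gamma(\mu)=-\max_{\lambda\in E}U_\mu(\lambda)$.
\item[(ii)] For any $\alpha_0,\dots,\alpha_{n-1}\in S$, there is $\lambda\in E$ such that GD on $\lambda x^2/2$ has $|x_n|\geq e^{-n\gamma(S)}|x_0|$.
\item[(iii)] If $|S|=k$, there are a quadratic in dimension at most $k+1$ with spectrum in $E$ and a point $x_0\neq x^*$ such that $\|x_n-x^*\|\geq(k+1)^{-1/2}e^{-n\gamma(S)}\|x_0-x^*\|$ for all $n$ and all stepsize sequences from $S$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:reduce}. We also use an observation from~\cite{AP}. Since $|1-\alpha\lambda|=\lambda|\lambda^{-1}-\alpha|$, moving each stepsize to the nearest point of $[1,\kappa]$ cannot decrease $\gamma(\mu)$. This \emph{clipping} does not increase the number of distinct stepsizes and puts no mass in a gap. After clipping, the inverse stepsizes $\beta=1/\alpha$ lie in $E$. We call them \emph{nodes}.

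\subsection{From potentials to conductance}

The loss in Theorem~\ref{thm:gaps} is a product over gaps. To analyze it, we pass to a quantity for which the losses add.

Call a compact set $K\subset\C\setminus(-\infty,0]$ a \emph{thickening} of $E$ if it contains $E$, is connected, is symmetric about $\R$, and has connected complement. Let $g_K$ be the Green's function of its complement with pole at infinity, extended by zero on $K$. By domain monotonicity, $g_K(0)\leq g_E(0)=\gacc$. Let $\HH$ be the open upper half-plane. The \emph{conductance} of $K$ is
\[
\Cond(K):=\inf_v\int_\HH|\nabla v|^2.
\]
The infimum is over \emph{admissible} $v$: continuous on $\overline\HH$, in $W^{1,2}_{\mathrm{loc}}(\HH)$, equal to $0$ on $K\cap\overline\HH$, and equal to $1$ on $(-\infty,0]$. This is half the capacity of the ring domain between $K$ and $[-\infty,0]$, so it is a conformal invariant of that ring. For $K=E$ the ring is a Teichm\"uller ring, and the following estimates are standard~\cite[Chapter II, \S\S1--2]{lv}.

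\begin{fact}\label{fact:ring}
The function $\Gamma(\kappa):=\Cond([1/\kappa,1])$ satisfies $\log\kappa\leq\pi\Gamma(\kappa)\leq\log(16\kappa)$. Moreover, $\pi\Gamma(\kappa)-\log(16\kappa)\to0$ as $\kappa\to\infty$.
\end{fact}

For $\gamma>0$, let $\kappa_\gamma:=\coth^2(\gamma/2)$. This is the condition number at which the Arcsine schedule has contraction factor $e^{-\gamma}$. Since $1/x\leq\coth x\leq1+1/x$, and $\gacc<2$ for $\kappa\geq2$,
\begin{align}\label{eq:kg}
\tfrac14\sqrt{\kappa_\gamma}\leq1/\gamma\leq\tfrac12\sqrt{\kappa_\gamma}\qquad\text{for }0<\gamma\leq\gacc.
\end{align}

\begin{lemma}[Effective condition number]\label{lem:cond}
If $K$ is a thickening and $\gamma=g_K(0)$, then $\Cond(K)=\Gamma(\kappa_\gamma)$.
\end{lemma}

\begin{proof}
Take the conformal map from the complement of $K$ to the complement of $[1/\kappa_\gamma,1]$ that fixes $\infty$ with positive derivative. It commutes with conjugation, so it maps $(-\infty,0]$ onto a ray $(-\infty,p]$. It preserves Green's functions. The Green's function of $[1/\kappa_\gamma,1]$ is strictly monotone to the left of that interval and equals $\gamma$ at $0$. Hence $p=0$, and the two rings are conformally equivalent.
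\end{proof}

\subsection{Where the squares come from}

The following picture is informal. In the coordinate $\log z$, the half-plane is a strip of height $\pi$, and $E$ is a segment of length $L$ on its lower side. The conductance is about $L/\pi$. Attaching a bump of width and height $s\leq1$ to the segment adds order $s^2$ to the conductance. By Lemma~\ref{lem:cond}, this multiplies the effective condition number by $e^{\Theta(s^2)}$.

A gap of size $s$ in the menu acts like such a bump. In one direction, the potential is concave across the gap, and this forces the set $\{U_\mu\leq-\gamma(\mu)\}$ to protrude into the complex plane. In the other direction, a random choice between the two ends of the gap does at least as well as a complex stepsize on the circle through them. With $k$ equal gaps, the squares sum to $k(L/k)^2=L^2/k$.

\section{Proof of main result}\label{sec:main}

Throughout this section, $z=e^{x+i\theta}$ with $0\leq\theta\leq\pi$, and $A:=\{z\in\HH:1/\kappa<|z|<1\}$. In the coordinates $(x,\theta)$, the set $A$ is the rectangle $(-L,0)\times(0,\pi)$, and Dirichlet integrals are unchanged. If $\varphi$ vanishes on the sides $\theta=0$ and $\theta=\pi$, then $\iint\partial_\theta\varphi\,d\theta\,dx=0$, and so
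\begin{align}\label{eq:pyth}
\int_A\big|\nabla(\theta/\pi-\varphi)\big|^2=\frac L\pi+\int_A|\nabla\varphi|^2.
\end{align}

\subsection{Lower bound: gaps force spikes}

Let $\mu$ be obtained by clipping a distribution on $S$, and suppose $\gamma:=\gamma(\mu)>0$. Write $U:=U_\mu$ and $K:=\{z\in\C:U(z)\leq-\gamma\}$.

\begin{lemma}\label{lem:sublevel}
The set $K$ is a thickening of $E$, and $g_K(0)=\gamma$.
\end{lemma}

\begin{proof}
The set $K$ contains $E$. It is compact because $U$ is continuous off $E$ and tends to infinity at infinity. The function $U$ decreases on $(-\infty,1/\kappa)$, increases on $(1,\infty)$, and vanishes at $0$. So $K\cap\R$ is an interval in $(0,\infty)$. On each vertical line, $U$ is an increasing function of $|\Im z|$. Hence $K$ is a union of symmetric vertical segments over that interval, and it is a thickening. Outside $K$, the function $U+\gamma$ is positive and harmonic, and it equals $\log|z|+O(1)$ near infinity. It tends to $0$ at $\partial K$ by upper semicontinuity. Therefore it equals $g_K$ there.
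\end{proof}

\begin{lemma}[Spikes]\label{lem:spike}
Suppose $(p-r,p+r)\subset E$ contains no node. Then $K$ contains the vertical segment $[q,q+ir/4]$ for at least one $q\in\{p-r/2,\,p+r/2\}$.
\end{lemma}

\begin{proof}
Let $z_\pm:=p\pm r/2+ir/4$. For a node $\beta$, put $D:=|\beta-p|\geq r$. Then
\[
|z_+-\beta|^2\,|z_--\beta|^2=\big(D^2+\tfrac5{16}r^2\big)^2-D^2r^2=D^4-\tfrac38D^2r^2+\tfrac{25}{256}r^4\leq D^4.
\]
Taking logarithms and integrating gives $U(z_+)+U(z_-)\leq2U(p)\leq-2\gamma$. So one of $z_\pm$ lies in $K$, and so does the segment below it.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:gaps}]
Let $v$ be admissible for $K$, with finite Dirichlet integral, and set $\varphi:=\theta/\pi-v$. Then~\eqref{eq:pyth} applies. Consider an interval as in Lemma~\ref{lem:spike}, and let $0<\rho<r/4$. We have $\varphi(q+\rho)=0$. Since $\rho\leq q\leq2p$, we also have
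\[
\varphi(q+i\rho)=\frac{\arctan(\rho/q)}\pi\geq\frac\rho{4\pi p}.
\]
Apply the Cauchy--Schwarz inequality on the quarter circle about $q$ that joins these two points, and integrate over $\rho$. This shows that the Dirichlet integral of $\varphi$ over the half-disc with diameter $(p-r,p+r)$ is at least
\[
\int_0^{r/4}\frac2\pi\Big(\frac\rho{4\pi p}\Big)^2\frac{d\rho}\rho=c\,\frac{r^2}{p^2}=c\tanh^2\frac\sigma2,\qquad\text{where }\sigma:=\log\frac{p+r}{p-r}.
\]
The inverse of a gap of size $s$ is a node-free subinterval of $E$. Cut it into $\lceil s\rceil$ pieces, each with $\sigma=s/\lceil s\rceil\leq1$. Together they contribute at least $cs^2/\lceil s\rceil\geq\frac c2\min\{s^2,s\}$. All these half-discs are disjoint and lie in $A$. Hence $\Cond(K)\geq L/\pi+cG(S)$.

By Lemmas~\ref{lem:cond} and~\ref{lem:sublevel} and Fact~\ref{fact:ring}, it follows that $16\kappa_\gamma\geq\kappa e^{cG(S)}$. Now~\eqref{eq:kg} gives $1/\gamma\geq c\sqrt\kappa\,e^{cG(S)}$.
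\end{proof}

\subsection{Upper bound: rounding complex stepsizes}

Assume $1,\kappa\in S$, so that both ends of every gap belong to $S$. Let $K$ now be the union of $E$ and the closed discs with diameters $[1/v,1/u]$, one for each gap $(u,v)$. This is a thickening of $E$.

\begin{lemma}[Stochastic rounding]\label{lem:round}
There is a distribution $\mu$ on $S\cap[1,\kappa]$ with $\gamma(\mu)\geq g_K(0)$.
\end{lemma}

\begin{proof}
Let $\omega$ be the equilibrium measure of $K$. It is supported on $\partial K$. Since $K$ is a continuum, the difference $\int\log|z-\zeta|\,d\omega(\zeta)-g_K(z)$ is constant on $\C$~\cite[Chapters 3--5]{ransford}. Subtracting its values at $z=\lambda$ and $z=0$ gives
\begin{align}\label{eq:equil}
\int\log|1-\lambda/\zeta|\,d\omega(\zeta)=-g_K(0)\qquad\text{for all }\lambda\in E.
\end{align}
Draw $\zeta\sim\omega$ and put $a:=1/\zeta$. If $a$ is real, then $a\in S\cap[1,\kappa]$, and we take $\alpha:=a$. Otherwise $a$ lies on the circle with diameter $[u,v]$ for some gap $(u,v)$, which means that $|a|^2=(u+v)\Re a-uv$. In this case, draw $\alpha\in\{u,v\}$ with mean $\Re a$. Since $\alpha^2=(u+v)\alpha-uv$, we get $\E[\alpha^2\mid\zeta]=|a|^2$. In both cases, therefore,
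\[
\E\big[(1-\alpha\lambda)^2\mid\zeta\big]=|1-a\lambda|^2\qquad\text{for all real }\lambda.
\]
Jensen's inequality gives $\E[\log|1-\alpha\lambda|\mid\zeta]\leq\log|1-\lambda/\zeta|$. By~\eqref{eq:equil}, the law $\mu$ of $\alpha$ satisfies $U_\mu\leq-g_K(0)$ on $E$.
\end{proof}

When $S$ has no gaps, this construction is the Arcsine schedule.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:gaps}]
Consider a gap of size $s$, and let $h:=\min\{s,\pi\}/2$. On its disc, $|\arg z|\leq\arcsin\tanh(s/2)\leq h$. So in the coordinates $(x,\theta)$, the upper half of the disc lies in a box $R=J\times[0,h]$, where $J\subset[-L,0]$ has length $s$. Define
\[
\varphi_R(x,\theta):=\tfrac1\pi\min\big\{\theta,\ \big(h-\dist((x,\theta),R)\big)_+\big\}.
\]
This function is $1/\pi$-Lipschitz, equals $\theta/\pi$ on $R$, and vanishes for $\theta\in\{0,\pi\}$. It is nonzero on a set of area at most $2h(s+2h)\leq2\pi\min\{s^2,s\}$.

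Let $\varphi$ be the supremum of $0$ and all the $\varphi_R$. It is $1/\pi$-Lipschitz and nonzero on a set of area at most $2\pi G(S)$. The function $\theta/\pi-\varphi$ takes values in $[0,1]$ and vanishes on $K\cap\overline\HH$. By~\eqref{eq:pyth}, its Dirichlet integral over $A$ is at most $(L+2G(S))/\pi$. Extend it from $\overline A$ by interpolating linearly in $x$ to the constant $1$ over $[0,1]$ and over $[-L-1,-L]$, and set it equal to $1$ beyond. The result is admissible, and the extension adds at most $C$ to the integral.

With $\gamma:=g_K(0)$, Lemma~\ref{lem:cond} and Fact~\ref{fact:ring} now give $\log\kappa_\gamma\leq L+2G(S)+C$. By Lemma~\ref{lem:round} and~\eqref{eq:kg}, $N(S)\leq\frac12\sqrt{\kappa_\gamma}\leq C\sqrt\kappa\,e^{G(S)}$.
\end{proof}

\subsection{Consequences}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We use that $N(S)$ is nondecreasing in $\kappa$.

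(a) Put $s_j:=\log(v_j/u_j)$. As $\kappa\to\infty$, the quantity $G(S)$ increases to $\sum_j\min\{s_j^2,s_j\}$, which is finite exactly when $\sum_js_j^2$ is. If it is infinite, then $N(S)/\sqrt\kappa\to\infty$. If it is finite, then the $s_j$ are bounded, so $\kappa':=\min(S\cap[\kappa,\infty))$ is $O(\kappa)$. Apply the upper bound at $\kappa'$.

(b) A menu with at most $k$ elements has at most $k+1$ gaps, of total size $L$. By Cauchy--Schwarz, $G(S)\geq\sum s^2/(1+s)\geq L^2/(k+1+L)$. Conversely, the $k$-term geometric progression from $1$ to $\kappa$ has $G(S)=\min\{L^2/(k-1),L\}$.

(c) If $\kappa$ is a power of two, every gap has size between $2^{-b-1}$ and $2^{-b}$. Hence $2^{-b-1}L\leq G(S_b)\leq2^{-b}L$. Other values of $\kappa$ follow by monotonicity.
\end{proof}

\section{The sharp constant}\label{sec:sharp}

Here we prove Theorem~\ref{thm:sharp}. All $O(\cdot)$ terms have absolute constants.

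\subsection{Lower bound: a comb with $k$ teeth}\label{ssec:comb}

A discrete distribution maps the half-plane into a strip and sends $E$ to a family of horizontal slits. For the Arcsine distribution, $E$ is sent to a solid vertical wall. We show that, wherever the slits are placed, their conductance falls short of the wall's by a definite amount.

The test function is built from the field of equally spaced slits. The next lemma, proved in Appendix~\ref{app:cell}, records what we need about that field.

\begin{lemma}[Cell function]\label{lem:cell}
There is a bounded continuous function $\psi(x,y)$ on $\R\times[0,\pi/2]$, smooth off the line $x=0$ and with finite Dirichlet integral, that has the following properties.
\begin{itemize}
\item[(i)] $\psi(x,0)=0$ for $x\leq0$, and $\psi(0,y)\geq0$ for all $y$.
\item[(ii)] The integrals $\int_\R|\nabla\psi|\,dx$ and $\int_\R|x|\,|\nabla\psi|^2\,dx$ are bounded uniformly in $y$.
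\item[(iii)] Let $b(y):=2\int_\R\psi_y^2\,dx$. Then $b(\pi/2)=0$, $\int_0^{\pi/2}b=\frac\pi2\log2$, and
\[
2\psi(0,y)-\int_\R|\nabla\psi|^2\,dx=2\log2-b(y)\qquad\text{for }0<y\leq\pi/2.
\]
\end{itemize}
\end{lemma}

Property (iii) is what handles arbitrary slit positions. It splits the energy saved into a fixed amount per unit length, minus a nonnegative charge whose total is bounded for each slit.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Let $\mu$ have at most $k$ atoms. After clipping, list its nodes as $\beta_1\leq\dots\leq\beta_k$ in $E$, with probabilities $p_i>0$, repeating a node if necessary. Suppose $\gamma:=\gamma(\mu)>0$. By Lemma~\ref{lem:sublevel}, $\gamma\leq\gacc$.

\paragraph*{Step 1: the comb.} On $\HH$, define $W(z):=\gamma+\sum_ip_i\log(1-z/\beta_i)$ with principal logarithms. Its derivative $\sum_ip_i/(z-\beta_i)$ has negative imaginary part. Averaging the derivative along segments shows that $W$ is injective. Thus the complex conjugate $\overline W$ maps $\HH$ injectively and anticonformally into the strip $\Sigma:=\{w=x+iy:0<y<\pi\}$. On the boundary, it maps $(-\infty,0]$ onto $[\gamma,\infty)$. Since $U_\mu\leq-\gamma$ on $E$, it maps the points of $E$ other than the nodes into the slits
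\[
(-\infty,0]+iy_j,\qquad y_j:=\pi(p_1+\dots+p_j),\qquad0\leq j\leq k.
\]
At the nodes, $\Re W\to-\infty$.

Let $V\in W^{1,2}_{\mathrm{loc}}(\Sigma)$ be continuous on $\overline\Sigma$, equal to $1$ on $[\gamma,\infty)$, and equal to $0$ on the slits and on $\{x\leq-1\}$. Then $V\circ\overline W$ is admissible for $E$. By conformal invariance of the Dirichlet integral,
\begin{align}\label{eq:comb}
\Gamma(\kappa)\leq\int_\Sigma|\nabla V|^2.
\end{align}

\paragraph*{Step 2: the wall.} The map $w\mapsto(\cosh\gamma-\cosh w)/(\cosh\gamma+1)$ sends the half-strip $\Sigma\cap\{x>0\}$ conformally onto a half-plane. It sends the wall $[0,i\pi]$ to $[1/\kappa_\gamma,1]$ and the ray $[\gamma,\infty)$ to $(-\infty,0]$. Pulling back the extremal function for $\Gamma(\kappa_\gamma)$ gives a harmonic function $V_0$ on the half-strip with values in $[0,1]$. It equals $0$ on the wall and $1$ on the ray, and its Dirichlet integral is $\Gamma(\kappa_\gamma)$. Extend it by $0$ to $x\leq0$.

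Let $n(y):=\partial_xV_0(0^++iy)$. We claim that
\begin{align}\label{eq:normal}
y\,n(y)=\frac2\pi+O\Big(\frac{\gamma^2}{y^2}+y^2\Big)\qquad\text{for }2\gamma\leq y\leq1.
\end{align}
Indeed, $V_0-(1-\frac2\pi\arg w)$ is harmonic and bounded by $1$ on the quarter annulus $\gamma<|w|<\pi$, and it vanishes on both straight sides. In polar coordinates it therefore equals $\sum_{j\geq1}(A_jr^{2j}+B_jr^{-2j})\sin2j\theta$, with $|A_j|\leq C\pi^{-2j}$ and $|B_j|\leq C\gamma^{2j}$. Differentiating in $\theta$ gives~\eqref{eq:normal}.

We take $V=V_0+\varphi$, where $\varphi$ has compact support in $\Sigma\cap\{|x|\leq1\}$ and vanishes on the slits. Green's identity on the half-strip turns~\eqref{eq:comb} into
\begin{align}\label{eq:gain}
\Gamma(\kappa_\gamma)-\Gamma(\kappa)\geq2\int_0^\pi\varphi(iy)\,n(y)\,dy-\int_\Sigma|\nabla\varphi|^2.
\end{align}

\paragraph*{Step 3: the test function.} Use the coordinates $t:=\log y$ and $\xi:=x/y$. In them,
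\[
|\nabla\varphi|^2\,dx\,dy=\big[\varphi_\xi^2+(\varphi_t-\xi\varphi_\xi)^2\big]\,d\xi\,dt.
\]
For $|\xi|\leq1$, the bracket is at most $(1+2|\xi|)(\varphi_\xi^2+\varphi_t^2)$. Put
\[
T:=\log\frac1{2\gacc}=\frac L2+O(1),\qquad\delta:=\frac T{\pi k},\qquad D(t):=\min\Big\{\frac\pi2,\ \min_{1\leq j\leq k}\frac{|t-\log y_j|}\delta\Big\}.
\]
We may assume $T\geq2$ and $\delta\leq1$. Let $\chi(t)$ be the continuous piecewise linear cutoff that equals $1$ on $[-T+1,-1]$ and $0$ outside $[-T,0]$. Let $\eta(\xi)$ be the one that equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $[-1,1]$. Define
\[
\varphi:=\frac{2\delta}\pi\,\chi(t)\,\eta(\xi)\,\psi\big(\xi/\delta,\,D(t)\big).
\]
This function is supported in $\{2\gamma\leq y\leq1,\ |x|\leq y\}$. It vanishes on the slits by Lemma~\ref{lem:cell}(i).

For almost every $t$, either $\delta D'(t)=\pm1$, or else $D(t)=\pi/2$, where $\psi_y=0$. Since $\psi$ is bounded, in both cases
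\[
\tfrac\pi2(\varphi_\xi,\varphi_t)=\chi\eta\cdot(\psi_x,\pm\psi_y)+O(\delta),
\]
with the derivatives of $\psi$ evaluated at $(\xi/\delta,D(t))$. Square this, multiply by $1+2|\xi|$, and integrate over $|\xi|\leq1$. By Lemma~\ref{lem:cell}(ii), the cross term and the term weighted by $|\xi|$ are both $O(\delta^2)$. Hence
\[
\int\big[\varphi_\xi^2+(\varphi_t-\xi\varphi_\xi)^2\big]\,d\xi\leq\frac{4\delta}{\pi^2}\,\chi(t)^2\int_\R|\nabla\psi(x,D(t))|^2\,dx+O(\delta^2).
\]
For the first term of~\eqref{eq:gain}, use~\eqref{eq:normal}, whose error has integral $O(1)$ over $t\in[-T,0]$. Since $\chi\geq\chi^2$ and $\psi(0,\cdot)\geq0$,
\[
2\int_0^\pi\varphi(iy)\,n(y)\,dy\geq\frac{4\delta}{\pi^2}\int_{-T}^0\chi(t)^2\cdot2\psi(0,D(t))\,dt-O(\delta).
\]
Substituting both bounds in~\eqref{eq:gain} and using Lemma~\ref{lem:cell}(iii), we obtain
\[
\Gamma(\kappa_\gamma)-\Gamma(\kappa)\geq\frac{4\delta}{\pi^2}\int_{-T}^0\chi(t)^2\big(2\log2-b(D(t))\big)\,dt-O(\delta+\delta^2T).
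\]

\paragraph*{Step 4: counting slits.} We have $\int\chi^2\geq T-2$. The function $b(D(t))$ is nonnegative, and it vanishes unless $t$ is within $\pi\delta/2$ of some $\log y_j$. Assigning each such $t$ to the nearest $\log y_j$ gives
\[
\int b(D(t))\,dt\leq k\cdot2\delta\int_0^{\pi/2}b=\pi k\delta\log2=T\log2.
\]
Therefore
\[
\Gamma(\kappa_\gamma)-\Gamma(\kappa)\geq\frac{4\log2}{\pi^2}\,\delta T-O(\delta+\delta^2T)=\Big(\frac{\log2}{\pi^3}-o(1)\Big)\frac{L^2}k.
\]
Finally, $\kappa_\gamma\geq\kappa\to\infty$. By Fact~\ref{fact:ring}, the left side equals $\frac1\pi\log(\kappa_\gamma/\kappa)+o(1)=\frac2\pi\log(\gacc/\gamma)+o(1)$. Hence $\log(\gacc/\gamma)\geq(c_*-o(1))L^2/k-o(1)$, uniformly over $\mu$.
\end{proof}

\subsection{Upper bound: a discretized Beta distribution}

Write $m:=1/\kappa$ and parameterize the curvatures by $\lambda(t):=(m+t)/(1+t)$ for $t\geq0$. In the variable $\log t$, the Arcsine distribution has density proportional to $t^{1/2}/(1+t)$. We restrict $\log t$ to a grid of spacing $s$, and we compensate by raising the exponent $1/2$ slightly. The next lemma, proved in Appendix~\ref{app:lattice}, says how much is needed.

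\begin{lemma}[Lattice potential]\label{lem:lattice}
For all sufficiently small $s>0$, there is an exponent $a=\frac12+c_*s+O(s^2)$ in $[\frac12,\frac34]$ such that, with $t_j:=e^{js}$,
\[
F(t):=s\sum_{j\in\Z}t_j^a\log|1-t/t_j|\leq0\qquad\text{for all }t\geq0.
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Set $s:=(L+2\log L)/(k-2)$, which tends to $0$, and take $a$ and $F$ from Lemma~\ref{lem:lattice}. Comparing Riemann sums with integrals gives, uniformly in $r>0$,
\begin{align}\label{eq:riemann}
\frac{F(-r)}{r^a}=\frac\pi{a\sin\pi a}+O(s)=2\pi+O(s),\qquad s\sum_{j\in\Z}\frac{t_j^a}{1+t_j}=\frac\pi{\sin\pi a}+O(s)=\pi+O(s).
\end{align}
Here we used that the two integrands, as functions of $\log t$, have uniformly bounded variation.

\paragraph*{Step 1: truncation.} Let $J:=\{j:m/L\leq t_j\leq L\}$. This set has at most $k-1$ elements. Let $\rho:=C_1L^{a-1}$ for a large absolute constant $C_1$, so that $\rho\geq2s\sum_{t_j>L}t_j^{a-1}$. Define
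\[
\tilde F(t):=s\sum_{j\in J}t_j^a\log|1-t/t_j|-\rho t.
\]
We check that $\tilde F\leq0$ on $[0,\infty)$.
\begin{itemize}
\item If $t\leq2m/L$, every term of $\tilde F$ is nonpositive.
\item If $2m/L\leq t\leq L/2$, the terms of $F$ with $t_j<m/L$ are nonnegative. Those with $t_j>L$ sum to at least $-\rho t$, because $\log(1-u)\geq-2u$ on $[0,\frac12]$. So $\tilde F(t)\leq F(t)\leq0$.
\item If $t\geq L/2$, the sum over $J$ is at most $F(-t)\leq Ct^a\leq\rho t$, provided $C_1$ is large enough.
\end{itemize}
At $t=-m$, the terms of $F$ with $t_j>L$ sum to at most $\rho m$. Those with $t_j<m/L$ sum to $O(m^aL^{-1/4})$. By~\eqref{eq:riemann}, $\tilde F(-m)\geq(2\pi-o(1))\,m^a$.

\paragraph*{Step 2: the schedule.} Let $\mu$ give probability $\frac sZ\cdot\frac{t_j^a}{1+t_j}$ to the stepsize $1/\lambda(t_j)$ for each $j\in J$, and probability $\rho/Z$ to the stepsize $1$. It has at most $k$ atoms. By~\eqref{eq:riemann}, the normalizing constant satisfies $Z\leq\pi+o(1)$. We have
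\[
\lambda(t)-\lambda(t_j)=\frac{(1-m)(t-t_j)}{(1+t)(1+t_j)},\qquad1-\lambda(t)=\frac{1-m}{1+t}.
\]
So for $t>-1$ different from the $t_j$,
\begin{align}\label{eq:deriv}
Z\,\frac d{dt}U_\mu(\lambda(t))=\sum_{j\in J}\frac{s\,t_j^a}{1+t_j}\Big(\frac1{t-t_j}-\frac1{1+t}\Big)-\frac\rho{1+t}=\frac{\tilde F'(t)}{1+t}.
\end{align}
It follows that
\[
Z\big(U_\mu(\lambda(t))-U_\mu(m)\big)=\frac{\tilde F(t)}{1+t}+\int_0^t\frac{\tilde F(u)}{(1+u)^2}\,du.
\]
Indeed, both sides vanish at $t=0$ and have the same derivative, and their difference extends continuously across each $t_j$. By Step 1, the right side is nonpositive for $t\geq0$. Thus $U_\mu$ attains its maximum over $E$ at $m$, and $\gamma(\mu)=-U_\mu(m)$.

\paragraph*{Step 3: the rate.} We have $U_\mu(\lambda(-m))=U_\mu(0)=0$, and $\tilde F'<0$ on $[-m,0]$. Integrating~\eqref{eq:deriv} over this interval gives
\[
Z\gamma(\mu)=\int_{-m}^0\frac{-\tilde F'(t)}{1+t}\,dt\geq\tilde F(-m).
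\]
Hence $\gamma(\mu)\geq(2-o(1))\kappa^{-a}$. Since $s\sim L/k$, we conclude that
\[
\log(N_k/\Nacc)\leq(a-\tfrac12)L+o(1)=(c_*+o(1))L^2/k+o(1).\qedhere
\]
\end{proof}

\section{Boundedly many stepsizes}\label{sec:few}

The lower bound in Theorem~\ref{thm:few} rests on a product formula for the slope of the potential in terms of its critical points.

\begin{proof}[Proof of Theorem~\ref{thm:few}]
\emph{Lower bound.} The bound decreases with $k$, so after clipping we may assume that there are exactly $k$ nodes $\beta_1<\dots<\beta_k$ in $E$, with probabilities $p_i>0$. Suppose $\gamma:=\gamma(\mu)>0$. On $[0,\beta_1)$, the potential is concave and decreases from $0$ to $-\infty$. Let $m'$ be the point there with $U_\mu(m')=-\gamma$. Then $m'\leq1/\kappa$. With $b_i:=\beta_i-m'$,
\[
P(z):=U_\mu(m'+z)+\gamma=\sum_ip_i\log|1-z/b_i|\leq0\qquad\text{for }0\leq z\leq1-m'.
\]
Evaluating at $z=1-m'$ shows that $b_k\geq(1-m')/2$. The derivative $P'$ has a zero $z_j\in(b_j,b_{j+1})$ for each $j<k$. Since $\sum_ip_i=1$,
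\[
P'(z)=\frac{\prod_{j<k}(z-z_j)}{\prod_{i\leq k}(z-b_i)}.
\]
Let $h(u):=\log|1-u|+u/(1-u)$. It satisfies $h'(u)=u/(1-u)^2$ and $h(0)=h(\Lambda)=0$, so it is positive on $(0,1)\cup(\Lambda,\infty)$. At each critical point,
\[
\sum_ip_i\,h(z_j/b_i)=P(z_j)-z_jP'(z_j)\leq0.
\]
If $z_j>\Lambda b_j$, then every term on the left would be positive. Hence $z_j\leq\Lambda b_j$ for all $j<k$, and so $|P'(0)|\leq\Lambda^{k-1}/b_k$. By concavity of $U_\mu$ on $[0,m']$,
\[
\gamma\leq m'|P'(0)|\leq\frac{2\Lambda^{k-1}m'}{1-m'}\leq\frac{2\Lambda^{k-1}}{\kappa-1}.
\]

\emph{Upper bound.} Call a finitely supported $\mu$ on $[1,\infty)$ \emph{stable} if $U_\mu<0$ on $(0,1]$. Let $\bar\alpha$ be its mean and let $\lambda_0$ be the inverse of its largest atom. Then $U_\mu(\lambda)\leq-\bar\alpha\lambda$ on $[0,\lambda_0]$, and $U_\mu\leq-\eta$ on $[\lambda_0,1]$ for some $\eta>0$. Thus $\gamma(\mu)\geq\bar\alpha/\kappa$ for all large $\kappa$. It suffices to find stable distributions with $k$ atoms and means arbitrarily close to $2\Lambda^{k-1}$.

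For $k=1$, take a stepsize slightly below $2$. Given a stable $\mu$, fix $0<\theta<\Lambda-1$. Add an atom at a large value $H$ with weight $\eps:=\theta\bar\alpha/H$, and renormalize. The new potential is proportional to $U_\mu(\lambda)+\eps\log|1-H\lambda|$. The tangent line at $u=\Lambda$ gives $\log|1-u|\leq u/(\Lambda-1)$ for all $u\geq0$, so this expression is negative on $(0,\lambda_0]$. On $[\lambda_0,1]$ it is at most $-\eta+\eps\log H$, which is negative for large $H$. The new distribution is therefore stable. Its mean $(1+\theta)\bar\alpha/(1+\eps)$ can be made arbitrarily close to $\Lambda\bar\alpha$.
\end{proof}

\section{Conclusion and future work}\label{sec:future}

On separable functions, the Arcsine schedule can be thinned to order $\log^2\kappa$ stepsizes at a constant-factor cost in its asymptotic rate, and no further. The proofs leave two questions open.
\begin{itemize}
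\item What is the exact exponent of $\kappa$ when $k$ is proportional to $\log\kappa$? Corollary~\ref{cor:main} determines its excess over $1/2$ only up to a constant factor. We conjecture that geometric progressions attain the optimal exponent.
\item How does the answer change when the curvature is confined to a union of intervals, as in~\cite[\S4.2]{AP}? Gaps in the spectrum should offset gaps in the menu, and one would like a criterion that accounts for both.
\end{itemize}

\appendix

\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

(i) This is the martingale argument of~\cite{AP}, with a truncation to allow for atoms. In the basis where $f$ separates, each coordinate $e_t$ of $x_t-x^*$ satisfies $e_{t+1}=(1-\alpha_t\lambda_t)e_t$. Here $\lambda_t\in E$ is a difference quotient of the derivative of the corresponding univariate function, and we set $\lambda_t=1$ if $e_t=0$. It is determined by $\alpha_0,\dots,\alpha_{t-1}$.

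For $B>0$, let $\ell_B(\alpha,\lambda):=\max\{\log|1-\alpha\lambda|,-B\}$ and $U_B(\lambda):=\int\ell_B(\alpha,\lambda)\,d\mu(\alpha)$. The variables $\ell_B(\alpha_t,\lambda_t)-U_B(\lambda_t)$ are bounded martingale differences. By Azuma's inequality and the Borel--Cantelli lemma, their averages tend to zero almost surely. Hence
\[
\limsup_{n\to\infty}\tfrac1n\log|e_n|\leq\max_EU_B\quad\text{almost surely}.
\]
The functions $U_B$ are continuous and decrease to $U_\mu$ as $B\to\infty$. By compactness of $E$, their maxima decrease to $\max_EU_\mu$. There are finitely many coordinates, so $\gamma(\mu)\geq-\max_EU_\mu$. The maximum is finite because $U_\mu$ is integrable on $E$. Equality follows from the strong law of large numbers for $\lambda x^2/2$, with $\lambda$ a maximizer.

(ii) Apply the formula in (i) to the empirical distribution of $\alpha_0,\dots,\alpha_{n-1}$.

(iii) Consider the zero-sum game with payoff $\log|1-\alpha\lambda|$. The minimizer picks $\alpha\in S$, and the maximizer picks $\lambda\in E$ with $1/\lambda\notin S$. Excluding these finitely many $\lambda$ does not change the supremum of any $U_\mu$ with $\mu$ supported in $S$. Since $S$ is finite, the minimax theorem gives, for each $\eps>0$, a finitely supported distribution $\sum_i\nu_i\delta_{\lambda_i}$ with
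\[
\sum_i\nu_i\log|1-\alpha\lambda_i|\geq-\gamma(S)-\eps\qquad\text{for all }\alpha\in S.
\]
By Carath\'eodory's theorem in $\R^k$, at most $k+1$ atoms are needed. The left side is upper semicontinuous in $(\nu_i,\lambda_i)_i$ if terms of weight zero are omitted. So by compactness we may take $\eps=0$. For $f(x)=\frac12\sum_i\lambda_i[x]_i^2$ and $x_0=(1,\dots,1)$, every stepsize sequence from $S$ then satisfies
\[
\log\|x_n\|\geq\sum_i\nu_i\log|[x_n]_i|=\sum_{t<n}\sum_i\nu_i\log|1-\alpha_t\lambda_i|\geq-n\gamma(S).
\]
Since $\|x_0\|\leq\sqrt{k+1}$, the claim follows.\qed

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

Let $w=x+iy$, and let $\Phi(w)$ be the Green's function of the complement of $[-1,1]$, evaluated at $e^w$. For $0<y\leq\pi/2$, it is the real part of the holomorphic function $H(w):=\operatorname{arccosh}(e^w)$, which satisfies
\[
H'(w)^2=\frac{e^{2w}}{e^{2w}-1}=\frac d{dw}\,\frac12\log(1-e^{2w}).
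\]
Define $\psi:=\Phi-\max\{x,0\}$. For $x\geq0$, this equals $\Re\log(1+\sqrt{1-e^{-2w}})$, which tends to $\log2$ as $x\to\infty$. So $\psi$ is bounded and continuous, and (i) is immediate. The two formulas give
\[
|\nabla\psi|\leq Ce^{-|x|}\big(1+|w|^{-1/2}\big).
\]
This implies (ii) and the finiteness of the Dirichlet integral. By the symmetries of the Green's function, $\psi_y=0$ on the line $y=\pi/2$ and on the ray $y=0$, $x>0$. In particular, $b(\pi/2)=0$.

Fix $y\in(0,\pi/2]$. As $X\to\infty$,
\[
\int_{-\infty}^X(\Phi_x^2-\Phi_y^2)\,dx=\Re\int_{-\infty}^XH'(x+iy)^2\,dx=\tfrac12\log\big|1-e^{2(X+iy)}\big|=X+o(1).
\]
Replacing $\Phi$ by $\psi$ changes the integral by
\[
X-2\big(\Phi(X+iy)-\Phi(iy)\big)=-X-2\log2+2\psi(0,y)+o(1).
\]
Hence $\int_\R(\psi_x^2-\psi_y^2)\,dx=2\psi(0,y)-2\log2$, which is the displayed identity in (iii).

It remains to integrate $b$. The function $\psi$ is harmonic off the line $x=0$, across which $\psi_x$ jumps by $-1$. The product $\psi\psi_y$ vanishes on both horizontal sides. Green's identity therefore gives
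\[
\iint|\nabla\psi|^2=\int_0^{\pi/2}\psi(0,y)\,dy=\frac\pi2\log2.
\]
The last step is the mean value property for $\Re\log(1+\sqrt{1-\zeta})$ on the unit disc. Integrating the identity in (iii) over $y$ now gives $\frac\pi2\log2=\pi\log2-\int_0^{\pi/2}b$, as required.\qed

\subsection{Proof of Lemma~\ref{lem:lattice}}\label{app:lattice}

Let $a\in[\frac12,\frac34]$ and $0<s\leq1$, and put $h(x):=e^{-ax}\log|1-e^x|\in L^1(\R)$. Then
\[
e^{-ax}F(e^x)=s\sum_{j\in\Z}h(x-js)
\]
is $s$-periodic in $x$. Write $\zeta_n:=a+2\pi in/s$. The $n$-th Fourier coefficient of this function is
\[
\int_\R h(x)e^{-2\pi inx/s}\,dx=\int_0^\infty u^{-\zeta_n-1}\log|1-u|\,du=\frac\pi{\zeta_n}\cot(\pi\zeta_n),
\]
by a standard Mellin integral that is valid for $0<\Re\zeta_n<1$. For $n\neq0$, we have $\cot(\pi\zeta_n)=-i\operatorname{sign}(n)+O(e^{-|n|/s})$. So the coefficient equals $-s/(2|n|)+O(s^2/n^2)$.

The function $\log|2\sin(\pi x/s)|$ has mean zero, and its other Fourier coefficients are $-1/(2|n|)$. Subtracting $s$ times this function leaves an absolutely convergent Fourier series. Thus, uniformly in $x\notin s\Z$,
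\[
e^{-ax}F(e^x)=\frac\pi a\cot(\pi a)+s\log\Big|2\sin\frac{\pi x}s\Big|+O(s^2)\leq-\frac{\pi^2}a\Big(a-\frac12\Big)+s\log2+O(s^2).
\]
Take $a=\frac12+c_*s+Cs^2$ with $C$ a large constant. Since $2\pi^2c_*=\log2$, the right side is nonpositive for all sufficiently small $s$. Finally, $F(0)=0$ and $F(t_j)=-\infty$.\qed

\end{document}
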